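# Memory Pools Within Silos but Not Across Them: Near-Tight Minimax Rates for Hybrid Federated Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hybrid federated learning (FL) splits features across the devices of a silo and samples across silos, largely because no single node has enough memory. We determine what each split buys in streaming Gaussian linear regression with unknown, well-conditioned feature covariances. There are $d$ features, $N$ samples and noise variance $\sigma^2$. Each silo has $K$ devices that retain $s$ bits each between samples. A global server with unlimited memory may read and rewrite all devices between samples. Put $\omega=1/(4^{Ks/d}-1)$. For $Ks\le d^2$, under mild size conditions and after a burn-in, the minimax squared error is of order $\min\{1,\frac dN[\sigma^2(1+\omega)+\omega^2]\}$, up to a factor $\ln^4(e+\omega+1/\omega)$ in the last term. The lower bound holds for every protocol, with any number of silos and rounds. Limited memory therefore acts as label noise, even on noiseless data. Adding silos only averages this noise, whereas adding devices shrinks it, at first quadratically and then exponentially.**

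***Index Terms*—Federated learning, Fisher information, memory–sample tradeoffs, minimax lower bounds, multimodal Internet of Things (IoT).**

## I. Introduction

In a multimodal IoT system, several devices in one silo observe different parts of the same sample, and many silos observe different samples. Peng, Wu, Bian and Xu [1] argued that horizontal FL is inadequate here, because a silo's edge server lacks the memory to process all modalities. Their algorithm HFM spreads the model over the $K$ devices of each silo and averages it over $M$ silos.

Memory motivates this design, but it does not appear in the convergence bound of [1]. That bound therefore cannot show what splitting the features achieves. One might even doubt that the split is needed, since the global server can hold the full model and assign a small task to each silo. This raises two questions.

1) Can more silos, more rounds or a better protocol compensate for a shortage of memory within a silo?
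2) How does the best achievable error depend on $K$, $M$ and the memory of a device?

We answer both for Gaussian linear regression with unknown, well-conditioned covariances. The governing quantity is $b=Ks/d$, the number of bits per parameter that the devices of *one* silo hold together. Our contributions are as follows, under the size conditions of Section V.

1) We prove a lower bound for all protocols. It contains a noise floor that persists on noiseless data and under unlimited interaction between samples.
2) We give an algorithm that matches it after a burn-in, up to a factor polylogarithmic in the floor. The floor is about $b^{-2}$ for $b\le1$ and $16^{-b}$ for $b\ge1$. Both the power 2 and the base 16 are exact.
3) We show that a factor $\log_2 d$ more memory gives the same rate after a longer burn-in, with only accumulated gradients uploaded, as rarely as once per $d$ samples.

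Section II reviews earlier work and Section III defines the model. Section IV gives the algorithm, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

*Hybrid and memory-limited FL.* Vertical training with local steps [2] was combined with horizontal averaging in [1], [3]. Submodel training [4] addresses clients that cannot hold the model. These works study particular algorithms and do not give minimax limits in terms of memory.

*Communication constraints.* Lower bounds for estimation from a few bits per sample are well developed [5]–[7]. We use the Fisher information method of Barnes, Han and Özgür [6], and our $\sigma^2$ term is a bound of their type. In interactive protocols these works let a client see the whole history, and the resulting bounds for regression vanish with the noise. Our $\omega^2$ term arises because a silo cannot remember that history.

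*Compression.* The quantity $1/(4^b-1)$ is a lower bound on the relative variance of unbiased compressors with $b$ bits per coordinate [8]. Products of two such variances appear in upper bounds for bidirectional compression [9]. Our algorithm uses standard random rounding [10] and sparsification. Our lower bound assumes nothing about compressors or gradients.

*Memory–sample tradeoffs.* Following Raz [11], Sharan, Sidford and Valiant [12] proved that nearly noiseless regression with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ samples for small error $\epsilon$. A recent preprint [13] obtains $\Omega(d\log(1/\epsilon))$ for exact measurements and $O(d^2)$ bits. These results concern a single machine. Here the server is unrestricted, yet for fixed $d$ and silo memory the sample size must grow as $\epsilon^{-2}$. From [12] we borrow the idea of bounding high moments of random projections in order to afford a union bound over memory states. We need to control derivatives of these projections at the exact scale, which we do through Beckner's inequality [14].

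## III. Problem Formulation

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $M$, $K$ | Number of silos, devices per silo |
| $T$, $N=MT$ | Time steps, total samples |
| $d$, $\ell=d/K$ | Features in total, features per device |
| $s$, $S=Ks$ | Bits per device, bits per silo |
| $b=S/d$ | Bits per parameter within one silo |
| $\omega$, $\Lambda$ | $1/(4^b-1)$ and $\ln(e+\omega+1/\omega)$ |

At each step, silo $m$ receives an independent sample
$$x\sim\mathcal N(0,\Sigma_m),\qquad y=\theta\cdot x+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),$$
with $\xi$ independent of $x$. Device $k$ sees the block $x^k\in\mathbb R^\ell$ and the label $y$. A step has two phases.

1) *Vertical phase.* The devices of a silo communicate through their edge server and compute without restriction. Each then writes $s$ bits. The sample and all scratch work are erased.
2) *Horizontal phase.* The global server, whose memory is unlimited, may read and overwrite the memory of every device.

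A clock and public randomness are free. As in [11], [12], only memory kept between samples is charged. The edge server keeps none; any memory it has can be added to $S$ in the lower bound. The case $K=1$ is horizontal FL with an $s$-bit node in each silo. The essential restriction is that a silo cannot consult the global server while a sample is in view.

After $T$ steps the server outputs $\hat\theta$. The minimax risk is
$$\mathfrak R=\inf_{\text{protocols}}\ \sup_{\theta,\Sigma_1,\dots,\Sigma_M}\mathbb E\|\hat\theta-\theta\|^2,$$
where the supremum is over the instances in Assumption 1 below.

## IV. Memory-Pooled SGD

The algorithm uses an unbiased compressor $\mathcal C$ that acts on each block separately. To *round at precision $\delta$* a vector $z\in\mathbb R^j$, let $\lambda$ be the least positive multiple of $1/d$ with $\lambda\ge\|z\|$. Then round each coordinate, independently and without bias, to an adjacent multiple of $\delta\lambda/\sqrt j$.

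- If $b\ge7$, then $\mathcal C$ rounds each block at precision $2^{7-b}$.
- If $b<7$, then $\mathcal C$ keeps a public random set of $j=\lfloor s/8\rfloor$ coordinates per block, rounds them at precision 1, and multiplies by $\ell/j$.

**Algorithm 1.** Start with $\Theta_0=0$. For $t=0,\dots,T-1$, run steps 1–4 in every silo with fresh randomness, and then run step 5.

1. The server writes the blocks of $\hat\Theta=\mathcal C(\Theta_t)$ to the devices.
2. Device $k$ sends the scalar embedding $\hat\Theta^k\cdot x^k$. The edge server rounds $r=y-\hat\Theta\cdot x$ without bias to an adjacent multiple $\hat r$ of $\sigma+\min\{\omega,1\}$.
3. The devices overwrite $\hat\Theta$ with $\hat x=\mathcal C(x)$ and share the bits of $\hat r$ equally.
4. The server reads the devices and forms $g_m=\big(\hat r-\mathbf 1_{\{b\ge7\}}(\Theta_t-\hat\Theta)\cdot\hat x\big)\hat x$.
5. The server projects $\Theta_t+\frac{\eta_t}{M}\sum_m g_m$ onto the unit ball to obtain $\Theta_{t+1}$.

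The output is $\Theta_T$. The step sizes $\eta_t$ are given in Appendix C.

*Remark 1:* The same bits hold first the model and then the sample. For $b\ge7$, the correction in step 4 leaves only the *product* of their two rounding errors. This gives a floor of $16^{-b}$ rather than $4^{-b}$.

## V. Theoretical Analysis

Below, $\kappa_0$ and $C_0$ are sufficiently large absolute constants.

*Assumption 1:* $\|\theta\|\le1$ and $\kappa^{-1}I\preceq\Sigma_m\preceq\kappa I$ for all $m$. The protocol knows $\kappa$ and $\sigma\ge0$, but not the $\Sigma_m$.

Thus modalities may be correlated, and silos may have different feature distributions.

*Assumption 2:* $\kappa\ge\kappa_0$, $d\ge9$ and $\log_2d\le S\le d^2$.

*Assumption 3:* $\min\{s,d/K\}\ge C_0\log_2d$ and $N\le2^d$.

Assumption 3 is used only in the upper bounds, to store a few scalars and to control overflow.

**Theorem 1:** Under Assumptions 1 and 2, there is an absolute constant $c>0$ such that, for all $M$ and $T$,
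$$\mathfrak R\ge c\min\Big\{1,\ \frac dN\Big[\sigma^2(1+\omega)+\frac{\omega^2}{\Lambda^4}\Big]\Big\}.\tag{1}$$
This holds even if all silos have the same distribution.

*Proof:* See Appendices A and B. ∎

**Theorem 2:** Under Assumptions 1–3, Algorithm 1 can be run with $s$ bits per device, and
$$\mathbb E\|\Theta_T-\theta\|^2\le C\frac dN\big[\sigma^2(1+\omega)+\omega^2\big]+C\exp\Big(-\frac{cN}{M+d(1+\omega)}\Big),\tag{2}$$
where $c,C>0$ depend only on $\kappa$.

*Proof:* See Appendix C. ∎

**Corollary 1:** Suppose Assumptions 1–3 hold and $N\ge C'(S+M(b+\ln N))$ for a large enough $C'=C'(\kappa)$. Then, up to constants depending on $\kappa$ and a factor $\Lambda^4$ in the last term,
$$\mathfrak R\asymp\min\Big\{1,\ \frac{d}{MT}\big[\sigma^2(1+\omega)+\omega^2\big]\Big\}.\tag{3}$$

*Proof:* Put $D=d(1+\omega)$. The exponential in (2) is at most $e^{-cN/2M}+\frac{4D}{cN}e^{-cN/4D}$. The first summand is at most $16^{-b}/N\le\omega^2/N$. In the second, $D=O(d\omega^2)$ if $b\le1$. If $b>1$, then $D\le2d$ and $e^{-cN/4D}\le16^{-b}$. So both summands are $O(d\omega^2/N)$. Finally, the output $0$ has risk at most 1. ∎

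*Remark 2 (roles of $K$ and $M$):* For $\sigma\le1$, the second entry of the minimum in (3) has order
$$\frac{d^3}{MT\,K^2s^2}\quad\text{if }Ks\le d,\qquad\qquad \frac d{MT}\big(\sigma^2+16^{-Ks/d}\big)\quad\text{if }Ks\ge d.$$
The devices of a silo act like one machine with their combined memory. Other silos contribute only their samples. In the first regime, hybrid FL is about $K^2$ times more sample-efficient than every horizontal protocol whose nodes have $s$ bits.

*Remark 3 (memory needed for the centralized rate):* In the setting of Corollary 1, let $N\ge d$ and let $\sigma>0$ be small. The rate $O(\sigma^2d/N)$ is attained when $b\ge\frac12\log_2(1/\sigma)$. It requires $b\ge\frac12\log_2(1/\sigma)-O(\log\log(1/\sigma))$. This is half the precision needed to store the model to within the noise level.

*Remark 4 (other labels):* The $\omega^2$ term of (1) also holds when $y$ is drawn from any known conditional law given $\theta\cdot x$, as in logistic regression. A silo that sees the noiseless label can simulate such a label.

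Algorithm 1 uploads a quantized sample at every step. The next result is closer to the communication pattern of HFM.

**Theorem 3:** Suppose Assumptions 1–3 hold, and let $R\le d$ divide $T$. There is a protocol with one horizontal phase every $R$ steps, in which devices upload only coordinates of rounded sums of $R$ gradients. It satisfies (2) with $M$ replaced by $MR$ in the exponent, and with $\omega$ computed from $b/\log_2d$ in place of $b$.

*Proof:* See Appendix C. ∎

## VI. Conclusion

For streaming Gaussian linear regression, the risk of a memory-limited federation is governed by its total sample size and by the memory pooled within one silo. This gives an algorithm-independent justification of the architecture in [1].

Three matters remain open. The first is whether the factor $\Lambda^4$ can be removed. The second is the exact dependence on the horizontal period, since Theorem 3 is not claimed to be tight. The third is the corresponding law for nonlinear encoders. Our algorithms carry no formal privacy guarantee.

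## Appendix A. Information in One Memory Update

Assumption 2 holds throughout. We write $\lesssim$ for an inequality up to an absolute constant, and $\lesssim_t$ for one up to a factor $Ce^{Ct^2}$ with $C$ absolute.

Let $n=d-1$, $L=2^S$ and $X\sim\mathcal N(0,I_n)$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, and put $\Pi=I-\theta\theta^\top$. Here $\mathbb E$ averages over $X$, and $\mathbb E_\theta$ over $\theta$.

A *quantizer* is a family $q=(q_a)_{a\in[L]}$ of smooth positive functions on $\mathbb R^n$ that sum to one and have bounded derivatives of every order. Define
$$p_a=\mathbb E q_a(X),\qquad f_a(t)=\mathbb E[q_a(X)\mid\theta\cdot X=t],\qquad G_a(t)=\mathbb E[\Pi X\,q_a(X)\mid\theta\cdot X=t].$$

**Proposition 1:** For every set $\mathcal Q$ of at most $L$ quantizers and every $t\in\mathbb R$,
$$\mathbb E_\theta\max_{q\in\mathcal Q}\sum_a\frac{\|G_a'(t)\|^2}{f_a(t)}\lesssim_t\frac{\Lambda^4d}{\omega^2}.$$

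The sum will be the Fisher information in one memory update. The maximum lets the silo start from the best memory state for the true $\theta$, and so accounts for all earlier interaction.

We use the following standard facts. For any unit vectors $v_1,\dots,v_L$, the variable $Z=1+\max_a(v_a\cdot X)^2$ satisfies
$$\mathbb EZ^3\lesssim S^3,\qquad \mathbb E[Z\mid\theta\cdot X=u]\lesssim S+u^2,\qquad \mathbb E(Z-CS)_+\lesssim2^{-S}.\tag{4}$$
These follow from a union bound on Gaussian tails. For a scalar function $Y$ of $X$, Cauchy–Schwarz gives
$$\sum_a\frac{(\mathbb E[Yq_a])^2}{p_a}\le\mathbb EY^2,\qquad \sum_a\frac{\|\mathbb E[YXq_a]\|^2}{p_a}\le\mathbb E[Y^2Z]\lesssim S\,(\mathbb EY^4)^{1/2},\tag{5}$$
where $v_a$ is the direction of $\mathbb E[YXq_a]$.

### A. High Frequencies Are Negligible

Let $\gamma$ be the standard normal density. For a smooth $g$ whose derivatives grow at most polynomially, put
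$$\mathsf Rg(u)=\gamma(u)\,\mathbb E[g(X)\mid\theta\cdot X=u].$$
Its Fourier transform is $\zeta\mapsto\mathbb E[g(X)e^{-i\zeta\theta\cdot X}]$. For $\Omega\ge1$ define
$$H[g]=\int_{|\zeta|>\Omega}\zeta^2\,\big|\mathbb E[g(X)e^{-i\zeta\theta\cdot X}]\big|\,d\zeta.$$
Fix an even real Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Put
$$\psi_\Omega(u)=\Omega\psi(\Omega u),\qquad \rho(u)=\Omega(1+\Omega|u|)^{-2},\qquad \mathcal DF=F'(t)+tF(t).$$

**Lemma 1:** (i) The function $\mathsf Rg-\psi_\Omega*\mathsf Rg$ and its first two derivatives are bounded by $H[g]/\Omega^2$, $H[g]/\Omega$ and $H[g]$, respectively.

(ii) If $g\ge0$, then
$$(\mathcal D\mathsf Rg)^2\lesssim(1+t^2)\,\mathsf Rg(t)\,\big(\Omega^2\,\mathbb E[\rho(\theta\cdot X-t)g]+H[g]\big).$$

*Proof:* Part (i) is Fourier inversion. Part (ii) is a local form of Glaeser's classical inequality for nonnegative functions. For $|h|\le1/\Omega$,
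$$|\psi_\Omega''(t+h-u)|+\Omega^2|\psi_\Omega(t-u)|\lesssim\Omega^2\rho(u-t).$$
Let $F=\mathsf Rg$, and let $D$ be a large constant times the last factor in (ii). By (i), $|F''|\le D$ within distance $1/\Omega$ of $t$, and $\Omega^2F(t)\le D$.

If $F(t)=0$, then $F'(t)=0$. Otherwise take $h=\sqrt{F(t)/D}\le1/\Omega$. Nonnegativity gives $0\le F(t)-|F'(t)|h+Dh^2/2$, so $F'(t)^2\le\frac94F(t)D$. Also $F(t)^2\le F(t)D$. ∎

**Lemma 2:** Let $0\le g\le1$, $4\le\nu\le n/2$ and $p=n/\nu$. Then
$$\|H[g]\|_{L^p(\theta)}\le2\Omega^3(5\nu/\Omega^2)^{\nu/2}(\mathbb Eg)^{1-1/p}.$$

*Proof:* Beckner's inequality [14] states that, for $p\ge2$, $p'=p/(p-1)$ and $\hat F(z)=\int_{\mathbb R^n}F(x)e^{-iz\cdot x}dx$,
$$\|\hat F\|_p\le(2\pi)^{n/p}\big(p'^{1/p'}/p^{1/p}\big)^{n/2}\|F\|_{p'}.$$
Let $F$ be $g$ times the density of $X$. We have $p'^{\,p-1}\le e$ and $\|F\|_{p'}^p\le\|F\|_\infty\|F\|_1^{p-1}$. Hence
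$$\int|\hat F|^p\le(2\pi e/p)^{n/2}(\mathbb Eg)^{p-1}.$$
The unit sphere has area at least $(4/n)^{n/2}$, because the unit ball contains a cube of side $2/\sqrt n$. Polar coordinates therefore give
$$\mathbb E_\theta\int_0^\infty\zeta^{n-1}|\hat F(\zeta\theta)|^pd\zeta\le(5\nu)^{n/2}(\mathbb Eg)^{p-1}.$$
Apply Jensen's inequality to the probability measure $\Omega\zeta^{-2}d\zeta$ on $(\Omega,\infty)$. Since $4p\le n$,
$$\tfrac12H[g]\le\Omega^{-1}\Big(\Omega\int_\Omega^\infty\zeta^{4p-2}|\hat F(\zeta\theta)|^pd\zeta\Big)^{1/p}\le\Omega^3\Big(\Omega^{-n}\int_0^\infty\zeta^{n-1}|\hat F(\zeta\theta)|^pd\zeta\Big)^{1/p}.$$
The last two displays prove the claim. ∎

For $j\in\mathbb Z$, choose smooth translates $\chi_j\ge0$ supported in $[j-2,j+2]$, with $\sum_j\chi_j(u)=1$ and $\sum_jj\chi_j(u)=u$. Hat functions convolved with an even bump have these properties. Let $\mathcal V$ be a $\frac12$-net of the sphere with $|\mathcal V|\le5^n$. Define
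$$\varepsilon_a=\max_{v\in\mathcal V}\sum_j(1+j^2/S)\,H[\chi_j(v\cdot X)q_a].$$
By subadditivity of $H$,
$$H[q_a]\le\varepsilon_a,\qquad H[(v\cdot X)q_a]\le\sqrt S\,\varepsilon_a\quad(v\in\mathcal V).\tag{6}$$

**Lemma 3:** Let $\Omega=C_1\sqrt\Lambda\,4^b$, with $C_1$ a large absolute constant. Then $\mathbb E_\theta\max_{q\in\mathcal Q}\sum_a\varepsilon_a\lesssim e^{-\Lambda}$.

*Proof:* Take $\nu=\min\{\Lambda+4,n/2\}$ and $p=n/\nu\ge2$. Assumption 2 gives $\Lambda\lesssim d$, so $\nu\asymp\Lambda$.

The $L^p$ norm of a maximum of $m$ variables is at most $m^{1/p}$ times their largest $L^p$ norm. Put $w_j=1+j^2/S$. By Lemma 2, each $q$ has deterministic vectors $v_a\in\mathcal V$ with
$$\Big\|\sum_a\varepsilon_a\Big\|_p\le2\cdot5^\nu\,\Omega^3(5\nu/\Omega^2)^{\nu/2}\sum_{a,j}w_j\pi_{aj}^{1-1/p},\qquad \pi_{aj}=\mathbb E[\chi_j(v_a\cdot X)q_a].$$
By Hölder's inequality and (4), the last sum is at most
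$$\Big(\sum_{a,j}w_j^3\pi_{aj}\Big)^{1-1/p}\Big(\sum_{a,j}w_j^{-1}\Big)^{1/p}\lesssim(L\sqrt S)^{1/p}.$$
The maximum over $\mathcal Q$ costs another factor $L^{1/p}$. Since $b\le d$, we have $(L^2\sqrt S)^{1/n}\lesssim4^b$. The expectation is therefore at most
$$C\Omega^3\big(C\sqrt\nu\,4^b/\Omega\big)^\nu\le CC_1^3\Lambda^{3/2}64^b(C''/C_1)^\nu$$
for an absolute $C''$. Now $4^b\le e^\Lambda$, $\nu\ge4$ and $\nu\gtrsim\Lambda$. So a large $C_1$ gives the claim. ∎

Fix this $\Omega$ from now on.

### B. A Small Memory Barely Detects the Direction $\theta$

**Lemma 4:** Let $\|h\|_\infty+\|h'\|_\infty\le1$ and $\bar h=h-\int h\gamma$. Define $U,W\ge0$ by
$$U(\theta)^2=\sum_a\frac{(\mathbb E[\bar h(\theta\cdot X)q_a])^2}{p_a},\qquad W(\theta)^2=\sum_a\frac{\|\mathbb E[\bar h(\theta\cdot X)\Pi Xq_a]\|^2}{p_a}.$$
Then $\mathbb E_\theta\max_{\mathcal Q}U^2\lesssim b$ and $\mathbb E_\theta\max_{\mathcal Q}W^2\lesssim Sb$.

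*Proof:* Fix $q$ and write $\mathbb E[Y\mid a]=\mathbb E[Yq_a]/p_a$. Jensen's inequality gives $e^{\lambda\mathbb E[Y\mid a]}\le\mathbb Ee^{\lambda Y}/p_a$. Hence $|\mathbb E[Y\mid a]|\lesssim\sqrt{\ln(e/p_a)}$ if $Y$ has bounded subgaussian norm. Likewise $|\mathbb E[Y\mid a]|\lesssim\ln(e/p_a)$ if $Y$ has bounded subexponential norm.

Take an orthonormal basis $\theta_1,\dots,\theta_n$ and put $X_i=\theta_i\cdot X$. For coefficients of unit Euclidean norm, $\sum_ic_i\bar h(X_i)$ has bounded subgaussian norm, and $\sum_{i\ne j}c_{ij}\bar h(X_i)X_j$ has bounded subexponential norm. To see the latter, write the sum as four times the average, over subsets $I\subseteq[n]$, of its part with $i\in I$ and $j\notin I$. Each part is a bilinear form in independent centered subgaussian variables, so the Hanson–Wright inequality [15] applies.

Optimizing the coefficients for each $a$ gives
$$\sum_iU(\theta_i)^2\lesssim\sum_ap_a\ln(e/p_a)\lesssim S,\qquad \sum_iW(\theta_i)^2\lesssim\sum_ap_a\ln^2(e/p_a)\lesssim S^2.$$
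Averaging over a uniformly random basis yields $\mathbb E_\theta U^2\lesssim S/n$ and $\mathbb E_\theta W^2\lesssim S^2/n$.

By (5), $U$ is 1-Lipschitz. For $W$, write $\Pi X=X-(\theta\cdot X)\theta$. Apply the second part of (5) to the first term, and the first part coordinatewise to the second term. This shows that $W$ is $O(\sqrt S)$-Lipschitz.

A $\lambda$-Lipschitz function on the sphere deviates from its mean with subgaussian norm $O(\lambda/\sqrt n)$ [15]. Taking the maximum over $L$ quantizers thus adds $O(\lambda^2S/n)$ to the bound on the second moment. Since $S/n\asymp b$, the lemma follows. ∎

### C. Proof of Proposition 1

Since $\gamma'(t)=-t\gamma(t)$, we have $\gamma(t)G_a'(t)=\Pi\,\mathcal D\mathsf R[Xq_a]$. Choose $v_a\in\mathcal V$ with
$$\|\mathcal D\mathsf R[Xq_a]\|\le2\,|\mathcal D\mathsf R[(v_a\cdot X)q_a]|.$$
Put $g_j=\chi_j(v_a\cdot X)q_a$. Then $(v_a\cdot X)q_a=\sum_jjg_j$ and $\sum_j\mathsf Rg_j(t)=\gamma(t)f_a(t)$. Apply Lemma 1(ii) to each $g_j$ and then Cauchy–Schwarz in $j$. This gives
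$$\frac{\|G_a'(t)\|^2}{f_a(t)}\lesssim_t\Omega^2\,\mathbb E[\rho(\theta\cdot X-t)Zq_a]+S\varepsilon_a.\tag{7}$$

*Case $b\ge1$.* By (4),
$$\mathbb E[\rho(\theta\cdot X-t)Z]\lesssim\int\rho(u-t)(S+u^2)\gamma(u)\,du\lesssim S.$$
Sum (7) over $a$ and use Lemma 3. The resulting bound is $\Omega^2S\lesssim\Lambda\,16^b\,bd\lesssim\Lambda^2d/\omega^2$.

*Case $b<1$.* Now $\Omega\asymp\sqrt\Lambda$, $e^{-\Lambda}\lesssim b$ and $d/\omega^2\asymp Sb$. Define
$$h_0(u)=\frac{\psi_\Omega(t-u)}{\gamma(t)},\qquad h_1(u)=\frac{(\psi_\Omega'+t\psi_\Omega)(t-u)}{\gamma(t)},$$
$$\alpha_a=\mathbb E[h_0(\theta\cdot X)q_a]-p_a,\qquad \beta_a=\mathbb E[h_1(\theta\cdot X)\Pi Xq_a].$$
Lemma 1(i) and (6) give
$$|f_a(t)-p_a-\alpha_a|\lesssim_t\varepsilon_a,\qquad \|G_a'(t)-\beta_a\|\lesssim_t\sqrt S\,\varepsilon_a.\tag{8}$$

Next apply Lemma 1(i) to $g=1$, for which $\mathsf Rg=\gamma$ and $\mathcal D\gamma=0$. The number $H[1]$ does not depend on $\theta$ and is at most $\sum_a\varepsilon_a$, so $H[1]\lesssim b$ by Lemma 3. Hence
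$$\Big|\int h_0\gamma-1\Big|+\Big|\int h_1\gamma\Big|\lesssim_tb.$$
Also $\|h_i\|_\infty+\|h_i'\|_\infty\lesssim_t\Omega^{2+i}$ for $i=0,1$. Lemma 4 and (5) now give
$$\mathbb E_\theta\max_{\mathcal Q}\sum_a\frac{\alpha_a^2}{p_a}\lesssim_t\Omega^4b,\qquad \mathbb E_\theta\max_{\mathcal Q}\sum_a\frac{\|\beta_a\|^2}{p_a}\lesssim_t\Omega^6Sb.\tag{9}$$

Call $a$ *regular* if $f_a(t)\ge p_a/2$ and $\varepsilon_a\le p_a$. For regular $a$, (8) gives
$$\|G_a'(t)\|^2/f_a(t)\lesssim_t\|\beta_a\|^2/p_a+S\varepsilon_a.$$
For irregular $a$, (8) implies that $|\alpha_a|\ge p_a/4$ or $p_a\lesssim_t\varepsilon_a$. In either case $p_a\lesssim_t\alpha_a^2/p_a+\varepsilon_a$. By (7), the bound $\rho\le\Omega$ and the last part of (4), the irregular indices contribute
$$\lesssim_t\Omega^3\Big(S\sum_{a\text{ irregular}}p_a+2^{-S}\Big)+S\sum_a\varepsilon_a.$$
Finally $2^{-S}\le1/d\le Sb$. By (9) and Lemma 3, the expected maximum of the total is $\lesssim_t\Omega^7Sb\lesssim\Lambda^4d/\omega^2$. ∎

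## Appendix B. Proof of Theorem 1

### A. Reduction

We bound the Bayes risk under two priors. We may therefore fix the public randomness and the server's randomness, and assume $\|\hat\theta\|\le1$.

Order the $N$ samples by time, breaking ties by silo. Reveal to the server the silo's memory $a_i\in[L]$ just after sample $i$. The silo's memory $c_i\in[L]$ just before that sample is then a function of $a_1,\dots,a_{i-1}$. So the protocol is described by kernels
$$q_a^{i,c}(x,y)=\Pr(a_i=a\mid c_i=c,\,x,\,y).$$

We may assume that the kernels are smooth, bounded away from zero, and have bounded derivatives. Such kernels are dense in $L^1$ of the marginal law of $(x,y)$. Replacing the kernels changes the joint law of the parameter and the transcript, in total variation, by at most the sum of the finitely many $L^1$ errors. The loss is bounded, so the change in risk can be made arbitrarily small.

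We use a spherical form of the van Trees inequality [16]. Let $w$ be uniform on the unit sphere of an $m$-dimensional subspace, which may depend on observed side information. Let $\mathcal L(w)$ be the likelihood, and put $\mathcal I=\mathbb E\|\nabla\ln\mathcal L\|^2$, with the spherical gradient. Then every bounded estimator satisfies
$$\delta^2:=\mathbb E\|\hat w-w\|^2\ge\Big(\frac{m-1}{m-1+\sqrt{\mathcal I}}\Big)^2.\tag{10}$$
Indeed, linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-(m-1)$, and $\nabla\mathcal L\perp w$. Integration by parts gives
$$\mathbb E[(\hat w-w)\cdot\nabla\ln\mathcal L]=(m-1)\,\mathbb E[\hat w\cdot w]\ge(m-1)(1-\delta).$$
The left side is at most $\delta\sqrt{\mathcal I}$, which proves (10).

The scores of successive updates are martingale differences. Thus $\mathcal I$ is the sum of their expected conditional Fisher informations.

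### B. The Noise Term

Let $\sigma>0$ and $\Sigma_m=I$, and take $\theta$ uniform on the unit sphere of $\mathbb R^d$. Given $\theta$ and the past, the score of $a_i$ is the tangential part of $\sigma^{-1}\mathbb E[\xi x\mid a_i]$. Its second moment is at most $d/\sigma^2$. By the Cauchy–Schwarz argument in (5), it is also $O(S/\sigma^2)$.

So $\mathcal I\lesssim N\min\{d,S\}/\sigma^2$. Since $d/\min\{d,S\}\asymp1+\omega$, (10) gives
$$\mathfrak R\gtrsim\min\{1,\ \sigma^2(1+\omega)d/N\}.\tag{11}$$

### C. The Memory Term

A silo can add noise to its own labels, so it suffices to treat $\sigma=0$. Let $(\theta,\phi)$ be a uniformly random orthonormal pair in $\mathbb R^d$. For a small absolute constant $\tau\le1$, generate each sample as
$$x=y(\theta+\phi)+z,\qquad y\sim\mathcal N(0,\tau^2),\qquad z\sim\mathcal N(0,I-\theta\theta^\top),$$
with $y$ and $z$ independent. Then $y=\theta\cdot x$.

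The covariance of $x$ is the identity on $\{\theta,\phi\}^\perp$. On the span of $\theta$ and $\phi$ it has determinant $\tau^2$ and trace at most 3. So Assumption 1 holds with $\kappa_0=3/\tau^2$.

Reveal $\mu=\theta+\phi$ and all labels to the final estimator. Given $\mu$, we have $\theta=\mu/2+w/\sqrt2$, where $w$ is uniform on the unit sphere of $\mu^\perp$. Estimating $\theta$ is thus equivalent to estimating $w$, up to a factor 2 in squared error. The labels are independent of $(\theta,\phi)$.

Fix $i$, $c$ and $y$. The probability of the update $a$ is $F_a=\mathbb E_z\,q_a^{i,c}(y\mu+z,y)$. Define a quantizer on $\phi^\perp\cong\mathbb R^n$ by
$$\tilde q_a^{\,c}(X)=\mathbb E_{z_0\sim\mathcal N(0,1)}\,q_a^{i,c}\big(X+(y+z_0)\phi,\ y\big).$$
With $f_a$ and $G_a$ defined from this quantizer, $F_a=f_a(y)$.

The tangent directions at $w$ are the vectors $v\perp\theta,\phi$. Rotating $\theta$ toward a unit vector $v$ at unit speed moves $z$ with velocity $-(v\cdot z)\theta$. At fixed $\mu$, the derivative of $F_a$ is therefore
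$$-\mathbb E_z\big[(v\cdot z)\ \theta\cdot\nabla_xq_a^{i,c}(y\mu+z,y)\big]=-v\cdot G_a'(y).$$
Hence the conditional Fisher information about $w$ equals $\frac12\sum_a\|G_a'(y)\|^2/f_a(y)$.

Bound its value at $c=c_i$ by the maximum over all $c\in[L]$. Given $(\phi,y)$, the $L$ quantizers $\tilde q^{\,c}$ are fixed, and $\theta$ is uniform on the unit sphere of $\phi^\perp$. So Proposition 1 applies with $t=y$.

Choose $\tau$ so small that $\mathbb Ee^{Cy^2}\le2$ for the constant $C$ of that proposition. Then $\mathcal I\lesssim N\Lambda^4d/\omega^2$, and (10) gives
$$\mathfrak R\gtrsim\min\{1,\ d\omega^2/(N\Lambda^4)\}.$$
Together with (11), this proves Theorem 1. ∎

## Appendix C. Proofs of Theorems 2 and 3

In the risk estimates below, constants may depend on $\kappa$. Constants in bit counts are absolute.

### A. Memory

Say that overflow occurs if some sample has $\|x\|>d^2$ or $|\xi|>d^2$. In that case the devices may write anything. Overflow has probability at most $CN2^{d/2}e^{-d^4/(4\kappa)}$. This is $O(d\omega^2/N)$, because $N\le2^d$ and $\omega\ge4^{-d}$. The loss is at most 4. So we may count bits in the absence of overflow, and analyze the risk as if registers never overflowed.

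Without overflow, each scale $\lambda$ takes $O(\log d)$ bits. Also $\|\hat\Theta\|\le4d$, so $|r|\le5(1+\sigma)d^3$ and $\hat r$ takes $2b+O(\log d)$ bits. A vector in $\mathbb R^j$ rounded at precision $\delta\le1$ has norm at most $2\lambda$. By a volume bound, it takes at most $(11/\delta)^j$ values for each $\lambda$.

If $b\ge7$, a block thus uses at most $s-3\ell$ bits. The remaining $3\ell$ bits hold the scale and a share of $\hat r$, since $2b/K\le2\ell$. If $b<7$, a block uses at most $s/2$ bits, and the other half suffices.

### B. Risk of Algorithm 1

Condition on $\Theta_t$. Put $\Delta=\theta-\Theta_t$, $e=\Theta_t-\hat\Theta$ and $e'=\hat r-r$. Then
$$g_m=\big(\Delta\cdot x+\sigma\xi+e\cdot(x-\mathbf 1_{\{b\ge7\}}\hat x)+e'\big)\hat x.$$
The vector $e$ is centered and independent of $(x,\hat x)$. The scalar $e'$ is centered given the other variables. So $\mathbb Eg_m=\Sigma_m\Delta$.

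The definition of $\mathcal C$ gives $\mathbb E\|e\|^2\lesssim\omega$ and $\mathbb E[\|\hat x\|^2\mid x]\lesssim(1+\omega)(\|x\|^2+1)$. If $b<7$, then $\omega\gtrsim1$, so the term containing $e$ has second moment $O(d\omega^2)$.

If $b\ge7$, then $\|\hat x\|^2\le8(\|x\|^2+1)$ surely. Given $x$, the coordinates of $x-\hat x$ are independent and centered, with variance $O(\omega\lambda_k^2/\ell)$ in block $k$. Therefore
$$\mathbb E\big[(e\cdot(x-\hat x))^2\|\hat x\|^2\big]\lesssim\frac\omega\ell\sum_k\mathbb E\|e^k\|^2\;\mathbb E\big[\lambda_k^2(\|x\|^2+1)\big]\lesssim d\omega^2.$$

The other terms are bounded by Gaussian fourth moments and $|e'|\le\sigma+\min\{\omega,1\}$. In both cases,
$$\mathbb E\|g_m\|^2\lesssim d(1+\omega)\|\Delta\|^2+V,\qquad V=d\big[\sigma^2(1+\omega)+\omega^2\big].\tag{12}$$

Let $E_t=\mathbb E\|\Theta_t-\theta\|^2$ and $A=C(1+d(1+\omega)/M)$ with $C$ large. The $g_m$ are conditionally independent, and projection is nonexpansive. So for $\eta_t\le1/(\kappa A)$,
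$$E_{t+1}\le(1-2\eta_t/\kappa+A\eta_t^2)E_t+C\eta_t^2V/M\le(1-\eta_t/\kappa)E_t+C\eta_t^2V/M.$$

We use a standard two-stage schedule [17]. For the first $T_1=\lfloor T/2\rfloor$ steps take $\eta_t=1/(\kappa A)$. This gives $E_{T_1}\lesssim e^{-cT/A}+V/(MA)$. Then take $\eta_{T_1+i}=2\kappa/(t_0+i)$ with $t_0=2\kappa^2A$, so that
$$(t_0+i)^2E_{T_1+i+1}\le(t_0+i-1)^2E_{T_1+i}+CV/M.$$
Summing over $i$ gives $E_T\lesssim e^{-cT/A}+V/(MT)$. This proves Theorem 2. ∎

### C. Infrequent Horizontal Communication

Let $\omega'$ be the value of $\omega$ at $b/\log_2d$. Taking $C_0$ large ensures $\log_2d\ge16$. Put
$$B=\max\{\lfloor b/2\rfloor,\lceil20\log_2d\rceil\},\qquad j=\min\{\ell,\lfloor s/(2B)\rfloor\},\qquad \pi=j/\ell.$$
In each round of $R$ steps, each device uses two independent public random sets of $j$ coordinates, with one $B$-bit word per coordinate.

- On the first set it stores the coordinates of $\Theta_t$, rounded without bias at spacing $2^{-B/2}$. Dividing these by $\pi$ and setting the other coordinates to zero defines $\hat\Theta$.
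- On the second set it accumulates the coordinates of $(y-\hat\Theta\cdot x)x$. Each increment is rounded without bias at spacing $(1+\sigma)2^{-B/2}$.

Without overflow the sums are $O((1+\sigma)d^6)$, so they fit in their words. At the end of the round, the server divides the sums by $\pi R$ to obtain $g_m$, and then applies step 5.

Again $\mathbb Eg_m=\Sigma_m\Delta$. Given $e=\Theta_t-\hat\Theta$, the full increments are independent with mean $\Sigma_m(\Delta+e)$. Since $R\le d$,
$$\mathbb E\|g_m\|^2\lesssim\frac d{\pi R}\big(\|\Delta\|^2+\sigma^2+\mathbb E\|e\|^2+2^{-B}\big),\qquad \mathbb E\|e\|^2\le\frac{1-\pi+d2^{-B}}{\pi}.$$

If $B=\lfloor b/2\rfloor$, then $\pi=1$ and $d2^{-B}\lesssim2^{-b/4}\le\omega'^2$. Otherwise $b\lesssim\log d$, so $\omega'\gtrsim1$ and $1/\pi\lesssim\omega'$. In both cases (12) holds with $\omega'$ in place of $\omega$ and with its right side divided by $R$. Running the preceding recursion for $T/R$ rounds proves Theorem 3. ∎
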